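# Uniform improvements of confidence bounds for average success probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower confidence bound of Mattner and Tasto for the average success probability of $n$ independent Bernoulli trials is admissible among functions of the number of successes. For a fixed level of at least $3/4$, we study how far it can be raised, without being lowered anywhere, by nonrandomised use of the whole sequence of outcomes. Under homogeneous chains, Stevens' randomised binomial bound is a ceiling in distribution. Given $k\le n/2$ successes, the least possible Kolmogorov distance from this ceiling is, in the worst case over $n$, asymptotic to $k!/k^k$ as $k\to\infty$. For large $n$ and $60\log n\le k\le n/2$, it lies between $1/\binom nk$ and $n/\binom nk$.

## 1. Introduction and results

In an inhomogeneous Bernoulli chain the number of successes is not sufficient. We ask how much the Buehler-optimal confidence bound of Mattner and Tasto [15] can gain from knowing which trials succeeded, if it may nowhere become worse. We give a ceiling (Theorem 1.1) and construct nonrandomised bounds exponentially close to it when successes and failures are both numerous (Theorem 1.2). Our main result is the exact asymptotic size of the worst-case gap that must remain (Theorem 1.3). Earlier work is discussed in Remarks 1.5–1.7.

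Fix $\beta\in[\frac34,1[$ and put $\alpha:=1-\beta$. Throughout, "large" means exceeding a threshold that depends only on $\beta$. Let $n\ge3$ and $[n]:=\{1,\dots,n\}$. An outcome is identified with its set $x\subseteq[n]$ of successful trials. We put
$$S(x):=|x|,\qquad \Omega_k:=\{S=k\},\qquad d(A):=|A|\big/\tbinom nk\quad\text{for }A\subseteq\Omega_k .$$
For $p\in[0,1]^n$, let $P_p$ and $\mathbb E_p$ refer to independent trials with success probabilities $p_j$, and let
$$\bar p:=\frac1n\sum_j p_j,\qquad D(p):=\sum_j(p_j-\bar p)^2,\qquad V(p):=\sum_jp_j(1-p_j).$$
We write $P_\vartheta$ if all $p_j$ equal $\vartheta$. A *bound* is a $[0,1]$-valued function $L$ of the outcome with
$$P_p(L>\bar p)\le\alpha\qquad\text{for all }p\in[0,1]^n,$$
so that $[L,1]$ is a $\beta$-confidence upray for $\bar p$.

Let $g(0):=0$ and $g(1):=\alpha/n$. For $2\le k\le n$, let $g(k)$ be the Clopper–Pearson limit, defined by $P_{g(k)}(S\ge k)=\alpha$. By [15, Theorem 1.2 and Lemma 2.2], $g$ is strictly isotone, $ng(k)\le k-1$ for $k\ge2$, and $g(S)$ is a bound which is admissible among those depending on $S$ alone. An *improvement* is any bound $L$ with $L\ge g(S)$ everywhere.

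For $2\le k\le n-1$ and $t\in[0,1]$, let $\ell_k(t)$ be the solution $\vartheta$ of
$$P_\vartheta(S>k)+t\,P_\vartheta(S=k)=\alpha .\tag{1}$$
It decreases continuously and strictly from $\ell_k(0)=g(k+1)$ to $\ell_k(1)=g(k)$. With $U$ uniform on $[0,1]$, $\ell_k(U)$ is the randomised binomial bound of Stevens [17]. Given $L$, put
$$A_k(t):=\{x\in\Omega_k: L(x)>\ell_k(t)\}.$$

**Theorem 1.1.** *Every improvement $L$ equals $g(S)$ on $\Omega_0\cup\Omega_1\cup\Omega_n$ and satisfies*
$$d(A_k(t))\le t\qquad\text{for }2\le k\le n-1,\ t\in[0,1].\tag{2}$$
*In particular, $L\le g(k+1)$ on $\Omega_k$ for these $k$. The largest number of outcomes at which an improvement can exceed $g(S)$ is $2^n-2n$.*

We measure the distance from the ceiling (2) by
$$\delta_k(L):=\sup_{t\in[0,1]}\bigl(t-d(A_k(t))\bigr),\qquad \delta_{n,k}:=\inf\{\delta_k(L):L\text{ is an improvement}\}.$$
Thus $\delta_k(L)$ is the Kolmogorov distance between the law of $\ell_k(U)$ and the law of $L$ given $S=k$ in a homogeneous chain. It also measures unused error probability, since for $\vartheta=\ell_k(t)$ with $t>0$,
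$$\alpha-P_\vartheta(L>\vartheta)=\bigl(t-d(A_k(t))\bigr)P_\vartheta(S=k).$$
The bound $g(S)$ has $\delta_k=1$. By Lemma 2.1 below, improvements can be chosen separately on each layer $\Omega_k$, so the constructions below apply simultaneously to all the layers concerned. From now on,
$$\kappa:=\min\{k,n-k\},\qquad \varrho_j:=j!/j^j .$$
A *necklace* is an orbit of outcomes under the cyclic shifts of $[n]$.

**Theorem 1.2.** *Let $n$ be large and $\kappa\ge60\log n$. Then the necklaces in $\Omega_k$ can be enumerated as $O_1,O_2,\dots$ so that*
$$L(x):=\ell_k\bigl(d(O_1\cup\dots\cup O_i)\bigr)\qquad\text{for }x\in O_i\tag{3}$$
*is the restriction of an improvement to $\Omega_k$. Moreover, $1\le\binom nk\delta_{n,k}\le n$.*

For fixed $k$, one might now expect $\delta_{n,k}\to0$ as $n\to\infty$, since the positions of the successes supply more and more randomness. This is false.

**Theorem 1.3.** *(a) For every fixed $j\ge2$,*
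$$\liminf_{n\to\infty}\delta_{n,j}\ge\varrho_j\qquad\text{and}\qquad\liminf_{n\to\infty}\delta_{n,n-j}\ge\varrho_j .$$
*(b) For all $n$ and $k$ with $\kappa$ large, $\delta_{n,k}\le(1+e^{-\kappa/100})\varrho_\kappa$.*

*Hence, for every $\beta\in[\frac34,1[$,*
$$\sup_{n\ge2k}\delta_{n,k}\sim\frac{k!}{k^k}\qquad\text{as }k\to\infty .$$

**Theorem 1.4.** *For any improvements $L_n$ and fixed $\vartheta\in\,]0,1[$,*
$$\limsup_{n\to\infty}n\,\mathbb E_\vartheta\bigl(L_n-g(S)\bigr)\le\tfrac12 .$$
*If $L_n$ is the bound constructed for Theorem 1.2 on the layers with $\kappa\ge60\log n$, and is $g(S)$ elsewhere, then $n\,\mathbb E_p(L_n-g(S))\to\frac12$ uniformly over all $p$ with $V(p)\ge100\log n$.*

*Remark 1.5.* The bounds for $\bar p$ of Agnew [1], Mattner and Tasto [15], and Bancal and Sekatski [2] depend only on $S$. The last two have the same endpoints at our levels. That breaking ties can improve Buehler bounds is a known principle; see Kabaila and Lloyd [11].

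*Remark 1.6.* In the homogeneous model, Korn [12] used the order of the trials in place of $U$; see also Kabaila [10] and Thulin [18]. There one may enumerate $\Omega_k$ arbitrarily and assign $\ell_k(i/\binom nk)$ to its $i$th element. In our model this fails for every enumeration.

Indeed, let $L$ be an improvement and $0<t<1$, and suppose that $A:=\{x\in\Omega_k:L(x)\ge\ell_k(t)\}$ has $d(A)=t$. By continuity, $P_p(S>k)+P_p(A)\le\alpha$ whenever $\bar p=\ell_k(t)$, with equality at the homogeneous point. So all partial derivatives agree there, which means that every trial belongs to equally many members of $A$. A singleton $A$ violates this condition. Unions of necklaces satisfy it.

*Remark 1.7.* Theorem 1.3(a) rests on Erdős' theorem [4] on complete partite subhypergraphs. The polynomial $Q_w(A)$ used for part (b) has as its maximum the normalised Lagrangian of the hypergraph $A$. Following Frankl and Rödl [5], the possible values of Lagrangians have been studied extensively, and for $k\ge4$ they are now known to be dense in $[\varrho_k,1]$; see [13, Theorem 1.1(i)] and the earlier [14]. We do not use these results. A confidence bound needs a nested chain of hypergraphs on a prescribed number of vertices, controlled under product laws that may be far from the Poisson limit.

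*Remark 1.8.* The obstruction in Theorem 1.3(a) persists without the requirement $L\ge g(S)$. Let $\Pi_\lambda$ be the Poisson law with mean $\lambda$. Fix $k\ge2$, $t\in\,]0,\varrho_k[$ and $\lambda'>\lim_n n\ell_k(t)$. We show in section 2 that arbitrary bounds $L_n$ satisfy
$$\limsup_{n\to\infty}P_{\lambda'/n}\bigl(L_n>\ell_k(t)\bigr)<\Pi_{\lambda'}(]k,\infty[)+t\,\Pi_{\lambda'}(\{k\}).$$
The right-hand side is the limiting power of Stevens' bound.

*Remark 1.9.* Exchanging successes and failures gives the corresponding upper bounds. Intersecting the two rays gives a $(2\beta-1)$-confidence interval contained in the one obtained from $g$. By Theorem 1.4, its expected length is smaller by $(1+o(1))/n$ if $V(p)\ge100\log n$.

*Remark 1.10.* Theorems 1.2 and 1.3(b) are proved by the probabilistic method, and their thresholds are not of practical size. We do not determine $\delta_{n,k}$ for small $\kappa$.

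## 2. Proofs of the theorems

**Lemma 2.1.** *Let $L=g(S)$ on $\Omega_0\cup\Omega_1\cup\Omega_n$, and let $g(k)\le L\le g(k+1)$ on $\Omega_k$ for $2\le k\le n-1$. Then $L$ is an improvement iff, for each such $k$,*
$$P_p(S>k)+P_p(A_k(t))\le\alpha\qquad\text{whenever }t\in\,]0,1]\text{ and }\bar p=\ell_k(t).\tag{4}$$

*Proof.* If $\bar p=\ell_k(t)$ with $t>0$, then $\{L>\bar p\}=\{S>k\}\cup A_k(t)$. This covers $\bar p\in[g(2),g(n)[$. For all other $\bar p$ we have $\{L>\bar p\}=\{g(S)>\bar p\}$. ∎

*Proof of Theorem 1.1.* Taking $p=0$ gives $L(\emptyset)=0$. Taking $p_j$ slightly above $\alpha$ and all other coordinates zero gives $L(\{j\})\le\alpha/n$. Taking a homogeneous $\vartheta$ slightly above $g(n)$ gives $L([n])\le g(n)$.

For $t>0$ and $\vartheta=\ell_k(t)$, the event $\{L>\vartheta\}$ contains $\{S>k\}\cup A_k(t)$. Hence $P_\vartheta(S>k)+d(A_k(t))P_\vartheta(S=k)\le\alpha$, and (1) gives (2). The case $t=0$ follows by monotonicity.

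If $L>g(k)$ on all of $\Omega_k$, then $A_k(t)=\Omega_k$ for some $t<1$, contradicting (2). So $L=g(S)$ at no fewer than $(n+2)+(n-2)=2n$ outcomes.

Conversely, let $A$ be $\Omega_k$ with one outcome removed. Hoeffding [8, Theorem 4] proved that $P_p(S\ge k)\le P_{\bar p}(S\ge k)$ if $n\bar p\le k-1$, with equality only for homogeneous $p$. Thus $P_p(S>k)+P_p(A)<\alpha$ whenever $\bar p=g(k)$. By compactness, this persists for $|\bar p-g(k)|\le\varepsilon$ with some $\varepsilon\in\,]0,g(k+1)-g(k)[$. Since $g(S)$ is a bound, $L:=g(k)+\varepsilon\mathbf 1_A$ satisfies (4). Doing this on each layer completes the proof. ∎

Both constructions use the following quantitative form of Hoeffding's inequality. The monotonicity in its proof goes back to Gleser [7].

**Lemma 2.2.** *There is a $c=c(\beta)>0$ such that the following holds for large $\kappa$, $t\in[0,1]$ and $\vartheta=\ell_k(t)$. We have $|n\vartheta-k|\le\kappa^{2/3}$ and $P_\vartheta(S=k)\le c\kappa^{-1/3}$, and*
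$$P_p(S\ge r)\le P_\vartheta(S\ge r)-cD(p)/\kappa\qquad\text{for }\bar p=\vartheta,\ r\in\{k,k+1\}.\tag{5}$$

*Proof.* Put $\sigma^2:=n\vartheta(1-\vartheta)$. We have $P_\vartheta(S>k)\le\alpha\le P_\vartheta(S\ge k)$, so Chebyshev's inequality gives $|k-n\vartheta|\le\sigma/\sqrt\alpha$. As $\sigma^2\le\min\{n\vartheta,n-n\vartheta\}\le2\sigma^2$, we get $\kappa/3\le\sigma^2\le2\kappa$ for large $\kappa$, and the first claim follows. By the central limit theorem, $(k-n\vartheta)/\sigma\to z:=\Phi^{-1}(\beta)>0$ uniformly as $\kappa\to\infty$.

Let $f$ be the density of any Bernoulli convolution with mean $\mu$ and variance $\tau^2>0$, and let $\psi$ be the characteristic function of its standardisation. From $|1-q+qe^{iv}|\le e^{-q(1-q)(1-\cos v)}$ we get $|\psi(v)|\le e^{-2v^2/\pi^2}$ for $|v|\le\pi\tau$. Fourier inversion gives $\max f=O(1/\tau)$, which proves the second claim for any fixed $c$. For integers $a=\mu+y\tau$, it also gives
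$$\tau^2\bigl(f(a)-f(a+1)\bigr)=\frac1{2\pi}\int_{-\pi\tau}^{\pi\tau}\tau(1-e^{-iv/\tau})e^{-ivy}\psi(v)\,dv=y\,\Phi'(y)+o(1).\tag{6}$$
This holds uniformly as $\tau\to\infty$, by the central limit theorem and dominated convergence.

Let $p(s)_j:=\vartheta+s(p_j-\vartheta)$ for $s\in[0,1]$. Let $f_{ij}$ be the density under $p(s)$ of the number of successes outside $\{i,j\}$, and put $\Delta_{ij}:=f_{ij}(r-2)-f_{ij}(r-1)$. The partial derivatives of $q\mapsto P_q(S\ge r)$ in the directions $i$ and $j$ differ at $p(s)$ by $s(p_j-p_i)\Delta_{ij}$. Hence
$$\frac{d}{ds}P_{p(s)}(S\ge r)=-\frac sn\sum_{i<j}(p_i-p_j)^2\Delta_{ij}.\tag{7}$$
Bernoulli convolutions are unimodal, with modes within distance $1$ of the mean [3]. Since $r-2\ge n\vartheta+1$ for large $\kappa$, all $\Delta_{ij}$ are nonnegative.

Further, $V(p(s))=\sigma^2-s^2D(p)$ and $D(p)\le\sigma^2$. So for $s\le\frac12$ the variance of $f_{ij}$ lies in $[\frac34\sigma^2-\frac12,\sigma^2]$. Then (6) applies with $y\in[z/2,2z]$ and gives $\Delta_{ij}\ge8c/\kappa$ for a suitable $c>0$. Integrating (7) and using $\sum_{i<j}(p_i-p_j)^2=nD(p)$ yields (5). ∎

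Call $p$ *critical* if $|n\bar p-k|\le\kappa^{2/3}$ and $D(p)\le\kappa^{2/3}$. Call $H\subseteq\Omega_k$ *$t$-light* if
$$P_p(H)\le t\,P_p(\Omega_k)+cD(p)/\kappa\qquad\text{for all critical }p .$$

**Lemma 2.3.** *Let $\kappa$ be large. Let $\emptyset=H_0\subseteq\dots\subseteq H_J\subseteq\Omega_k$ and $0=t_0\le\dots\le t_J$, where $t_J\ge1$ and each $H_i$ is $t_i$-light. Put $u(x):=\min(\{1\}\cup\{t_i:x\in H_i\})$. Then $L:=\ell_k\circ u$ satisfies (4), and*
$$\delta_k(L)\le\max_{i<J}\bigl(t_{i+1}-d(H_i)\bigr).$$

*Proof.* Let $t\in\,]0,1]$ and choose $i$ with $t_i<t\le t_{i+1}$. Then $A_k(t)=\{u<t\}=H_i$, which gives the estimate for $\delta_k(L)$.

Let $\bar p=\vartheta=\ell_k(t)$. By (1) and (5),
$$P_p(S>k)+tP_p(\Omega_k)\le\alpha-cD(p)/\kappa .$$
So (4) follows from lightness if $p$ is critical. Otherwise $D(p)>\kappa^{2/3}$, and Lemma 2.2 gives $P_p(S\ge k)\le\alpha+P_\vartheta(S=k)-c\kappa^{-1/3}\le\alpha$. ∎

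*Proof of Theorem 1.2.* Give the necklaces $O\subseteq\Omega_k$ independent uniform labels $U_O\in[0,1]$. Let $R_s$ be the union of those with $U_O\le s$.

Every outcome has $P_q$-probability at most $\prod_j(1-q_j(1-q_j))\le e^{-V(q)}$. If $V(q)\ge11\log n$, then $P_q(O)\le n^{-10}$, and so $\sum_OP_q(O)^2\le n^{-10}$. Hoeffding's inequality for bounded summands [9] then gives
$$\Pr\bigl(|P_q(R_s)-sP_q(\Omega_k)|>n^{-4}\bigr)\le2e^{-2n^2}.$$
There are $(n^5+1)^{n+1}$ pairs $(q,s)$ with all entries in $n^{-5}\mathbb Z\cap[0,1]$. For large $n$ we can therefore fix distinct labels for which none of these events occurs at any such pair with $V(q)\ge11\log n$. Rounding $q$ to the grid changes $V(q)$ and every probability by at most $n^{-4}$, and $R_s$ is isotone in $s$. Hence
$$|P_q(R_s)-sP_q(\Omega_k)|\le4n^{-4}\qquad\text{for all }s\in[0,1]\text{ and }V(q)\ge12\log n .$$
This applies to $q\equiv k/n$, for which $V(q)\ge\kappa/2$ and $P_q(\Omega_k)\ge1/(n+1)$. It gives $|d(R_s)-s|\le4(n+1)n^{-4}$.

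Enumerate the necklaces by increasing label and put $H_i:=O_1\cup\dots\cup O_i$. For each $i$, the function $F(q):=P_q(H_i)-d(H_i)P_q(\Omega_k)$ thus satisfies
$$|F(q)|\le5n^{-3}\qquad\text{if }V(q)\ge12\log n .\tag{8}$$

Now $F$ vanishes on the diagonal and is invariant under cyclic shifts. Its partial derivatives at a diagonal point are therefore equal and have sum zero, so they vanish.

Let $p$ be critical. On the segment from $(\bar p,\dots,\bar p)$ to $p$ we have
$$V\ge V(p)=n\bar p(1-\bar p)-D(p)\ge\kappa/3\ge20\log n .$$
As $F$ is affine in each variable, $\partial_a^2F=0$. For $a\ne b$, the derivative $\partial_a\partial_bF$ is a signed sum of four values of $F$, with $q_a,q_b$ replaced by zeros or ones. Such a replacement lowers $V$ by at most $\frac12$, so (8) gives $|\partial_a\partial_bF|\le20n^{-3}$ on the segment. By Taylor's formula,
$$F(p)\le10n^{-3}\Bigl(\sum_j|p_j-\bar p|\Bigr)^2\le10n^{-2}D(p)\le cD(p)/\kappa .$$
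So $H_i$ is $d(H_i)$-light. Lemmas 2.1 and 2.3 show that (3) extends to an improvement with $\delta_k(L)\le n/\binom nk$.

Finally, (2) forces $A_k(t)=\emptyset$ for $t<1/\binom nk$, which gives the lower bound. ∎

*Proof of Theorem 1.3(a).* Erdős [4] proved the following. Given $k,h\in\mathbb N$ and $\varepsilon>0$, for all sufficiently big $n$ every $A\subseteq\Omega_k$ with $d(A)\ge\varepsilon$ contains all $h^k$ transversals of some $k$ disjoint $h$-element subsets of $[n]$.

Fix $k=j$ and $t\in\,]0,\varrho_k[$. By the Poisson limit theorem and monotonicity, $\lambda_n:=n\ell_k(t)$ tends to the $\lambda\in\,]0,\infty[$ with
$$\Pi_\lambda(]k,\infty[)+t\,\Pi_\lambda(\{k\})=\alpha .$$
Suppose that for some $\varepsilon>0$ and infinitely many $n$ there is an improvement with $d(A_k(t))\ge\varepsilon$. Fix $h>\lambda$ and apply Erdős' theorem to $A_k(t)$. Let $p$ equal $q:=\lambda_n/(kh)$ on the resulting $kh$ trials and $0$ elsewhere. Then $\bar p=\ell_k(t)$, and (4) gives
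$$\alpha\ge\sum_{i>k}\binom{kh}iq^i(1-q)^{kh-i}+\bigl(hq(1-q)^{h-1}\bigr)^k .\tag{9}$$
Letting $n\to\infty$ and then $h\to\infty$, we obtain the contradiction
$$\alpha\ge\Pi_\lambda(]k,\infty[)+(\lambda/k)^ke^{-\lambda}=\Pi_\lambda(]k,\infty[)+\varrho_k\Pi_\lambda(\{k\})>\alpha .$$
Hence $d(A_k(t))\to0$ uniformly over all improvements, and $\liminf_n\delta_{n,k}\ge t$. Now let $t\uparrow\varrho_k$.

For $k=n-j$, apply the same argument to the $j$-element sets of failures. Here $\lambda_n:=n(1-\ell_k(t))$, the Poisson equation is $\Pi_\lambda([0,j[)+t\,\Pi_\lambda(\{j\})=\alpha$, and $p$ equals $1-\lambda_n/(jh)$ on the selected trials and $1$ elsewhere. ∎

*Proof of the claim in Remark 1.8.* Suppose that it fails. Pass to a subsequence which attains the upper limit and along which, for each $i$, the density of $\mathcal R_n:=\{L_n>\ell_k(t)\}$ in $\Omega_i$ converges. The limits form a most powerful level $\alpha$ test of $\Pi_\lambda$ against $\Pi_{\lambda'}$. By the Neyman–Pearson lemma, they equal $t$ for $i=k$ and $1$ for $i>k$.

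Choose $k$ disjoint $h$-sets at random. Erdős' theorem, averaged over the subsets of $[n]$ of a sufficiently big fixed size, shows that all their transversals lie in $\mathcal R_n$ with probability bounded away from zero. With probability tending to one, all subsets of their union with more than $k$ elements lie in $\mathcal R_n$. A choice with both properties yields (9) and the same contradiction. ∎

To prepare for Theorem 1.3(b), let $w$ be a probability vector on $[n]$, let $f:\Omega_k\to\mathbb R$ be extended by zero, and put
$$Q_w(f):=k!\sum_{x\in\Omega_k}f(x)\prod_{j\in x}w_j .$$
We identify sets with their indicators. So $Q_w(A)$ is the probability that $k$ independent draws from $w$ form a member of $A$. For nonzero $p\in[0,\frac12]^n$, put $\omega_j:=p_j/(1-p_j)$ and $|\omega|:=\sum_j\omega_j$. Then
$$\mathbb E_pf=\frac{|\omega|^k}{k!}\prod_j(1-p_j)\cdot Q_{\omega/|\omega|}(f).\tag{10}$$

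**Lemma 2.4.** *If $|Q_w(f)|\le\varepsilon$ for all $w$, then $|\mathbb E_pf|\le\varepsilon e^{7\|p\|^2}$ for all $p\in[0,1]^n$, where $\|p\|^2:=\sum_jp_j^2$.*

*Proof.* If all $p_j\le\frac12$, then (10) gives $|\mathbb E_pf|\le\varepsilon\exp(\sum_j(\omega_j-p_j))\le\varepsilon e^{2\|p\|^2}$. In general, at most $4\|p\|^2$ coordinates exceed $\frac12$. For each of them, write the Bernoulli law as $\mathrm B_{p_j}=2p_j\mathrm B_{1/2}+(1-2p_j)\mathrm B_0$. The absolute values of these two coefficients sum to at most $3$, and the resulting vectors have norm at most $\|p\|$. Since $4\log3+2<7$, the claim follows. ∎

*Proof of Theorem 1.3(b).* If $n\le e^{\kappa/60}$, then Theorem 1.2 gives
$$\delta_{n,k}\le e^{\kappa/60}\Big/\binom{2\kappa}\kappa\le e^{-\kappa}\le\varrho_\kappa .$$
So let $n>e^{\kappa/60}$. Taking complements and replacing $p$ by $1-p$ preserves densities and lightness. It therefore suffices to construct a chain for Lemma 2.3 when $k=\kappa$. All estimates below hold for large $k$. Put
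$$\varrho:=\varrho_k\in[e^{-k},ke^{-k}],\quad N:=k^{23},\quad\eta:=e^{-k/80},\quad\gamma:=7N\eta\varrho,\quad h:=\lceil e^{2k}\rceil,\quad m:=\min\{n,h\}.$$

*Step 1: The chain.* Let $b:[n]\to[m]$ be reduction modulo $m$, and call its fibres *blocks*. Let $T$ consist of the $x\in\Omega_k$ on which $b$ is injective. Two distinct random trials share a block with probability at most $1/m$, and never do so if $m=n$. Hence $d(T)\ge1-k^2e^{-2k}$.

Choose independent uniformly random maps $\chi_1,\dots,\chi_N:[m]\to[k]$, as in the construction of perfect hash families [6]. Put
$$C_i:=\{x\in\Omega_k:\chi_i\circ b\text{ is injective on }x\},\qquad G_j:=C_1\cup\dots\cup C_j,\qquad G:=G_N\subseteq T .$$
The inequality of arithmetic and geometric means gives
$$Q_w(C_i)\le\varrho\qquad\text{for all }w.\tag{11}$$
Independently, give the $k$-subsets $K$ of $[m]$ independent uniform labels $U_K\in[0,1]$. For $s\in\{\frac1h,\frac2h,\dots,1\}$, put
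$$R_s:=\{x\in T\setminus G:U_{b(x)}\le s\},\qquad\xi_s:=\mathbf 1_{R_s}-s\mathbf 1_{T\setminus G},\qquad a(s):=s+(1-s)N\varrho .$$
Then
$$\mathbf 1_{G\cup R_s}=(1-s)\mathbf 1_G+s\mathbf 1_T+\xi_s .\tag{12}$$

Our chain consists of $G_1,\dots,G_N$, with *nominal sizes* $\varrho,2\varrho,\dots,N\varrho$, followed by the sets $G\cup R_s$, with nominal sizes $a(s)$. The nominal sizes increase to $1$ in steps of at most $\varrho$. We shall find a realisation in which each member of nominal size $a$ has density at least $a-\gamma$ and is $(a+\gamma)$-light. Lemmas 2.1 and 2.3 then give
$$\delta_{n,k}\le\varrho+2\gamma\le(1+e^{-k/100})\varrho .$$

*Step 2: Estimates for all $w$.* We reduce to finitely many conditions by sampling, as in Maurey's empirical method [16]. Let $M:=k^3$. For $y\in[m]^M$ and a $k$-set $K\subseteq[m]$, let $\nu_y(K)$ be the proportion of $k$-sets $I\subseteq[M]$ with $\{y_i:i\in I\}=K$.

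Each of the functions $f$ in Step 1 vanishes off $T$ and depends on $x\in T$ only through $K=b(x)$. So we may put $\nu_y(f):=\sum_K\nu_y(K)f(K)$. If $Y$ lists the blocks of $M$ independent draws from $w$, then by symmetry
$$Q_w(f)=\mathbb E\,\nu_Y(f).\tag{13}$$

As for (11), both $\nu_y(K)$ and $\nu_y(C_i)$ are at most $(M/k)^k/\binom Mk\le2\varrho$. Call $y$ *spread* if no value occurs in it more than $k$ times. In that case $\nu_y(K)\le k^k/\binom Mk\le k^{-k}$. Call $w$ *diffuse* if every block has $w$-mass at most $k^{-4}$. In that case $Y$ fails to be spread with probability at most $\binom M{k+1}k^{-4k}\le k^{3-k}$.

Let $Z$ be a sum of independent $[0,\zeta]$-valued variables and $0<\varepsilon\le1$. Markov's inequality for $e^{\pm\varepsilon Z/\zeta}$, together with $e^v\le1+v+v^2$ for $|v|\le1$, gives
$$\Pr\bigl(|Z-\mathbb EZ|>\varepsilon\,\mathbb EZ+k^5\zeta/\varepsilon\bigr)\le2e^{-k^5}.$$
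Apply this to $\sum_i\nu_y(C_i)$, which has mean $N\varrho\,\nu_y(T)$, with $(\varepsilon,\zeta)=(k^{-9},2\varrho)$. Conditionally on the $\chi_i$, apply it also to $\nu_y(R_s)$, which has mean $s\nu_y(T\setminus G)$. Here we use $(k^{-9},2\varrho)$, then $(e^{-k/2},2\varrho)$, and, for spread $y$, also $(e^{-2k},k^{-k})$. The last choice gives $|\nu_y(\xi_s)|\le2e^{-2k}$.

There are at most $(3h+1)m^M\le e^{3k^4}$ applications, so with probability greater than $\frac12$ all these estimates hold. By (13) we then have, for all $w$ and $s$,
$$Q_w(G)\le(1+k^{-9})N\varrho\,Q_w(T)+2k^{14}\varrho,\tag{14}$$
$$Q_w(R_s)\le(1+k^{-9})s\,Q_w(T\setminus G)+2k^{14}\varrho,\tag{15}$$
$$|Q_w(\xi_s)|\le e^{-k/2}+2k^5\varrho e^{k/2}\le e^{-k/3},\tag{16}$$
$$|Q_w(\xi_s)|\le2e^{-2k}+k^{3-k}\le3e^{-2k}\qquad\text{if }w\text{ is diffuse}.\tag{17}$$

*Step 3: Densities.* The uniform $w$ is diffuse and satisfies $Q_w(\Omega_k)\ge1-k^2/n\ge1-\eta$. Since $d=Q_w/Q_w(\Omega_k)$ for this $w$, (11) gives $d(C_i)\le(1+2\eta)\varrho$. Also,
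$$\mathbb E\,d(G)=d(T)\bigl(1-(1-\varrho)^N\bigr)\ge(1-\eta)N\varrho .$$
So the nonnegative variable $(1+2\eta)N\varrho-d(G)$ is at most $6N\eta\varrho$ with probability at least $\frac12$. Fix a realisation with this property and with (14)–(17). Then
$$d(G_j)\ge d(G)-(N-j)(1+2\eta)\varrho\ge j\varrho-6N\eta\varrho\ge j\varrho-\gamma .$$
By (12) and (17),
$$d(G\cup R_s)\ge a(s)-6N\eta\varrho-(k^2+4)e^{-2k}\ge a(s)-\gamma .$$

*Step 4: Lightness.* Let $p$ be critical. Then $k/2\le n\bar p\le2k$, and
$$\|p\|^2=D(p)+n\bar p^2\le D(p)+4k^2e^{-k/60}.$$

Suppose first that $D(p)\ge e^{-k/5}$. Lemma 2.4, (11) and (16) give
$$P_p(G)+|\mathbb E_p\xi_s|\le(N\varrho+e^{-k/3})e^{8k^{2/3}}\le e^{-k/4}\le cD(p)/k .$$
By (12) and $s\le a(s)$, every member of the chain satisfies its required inequality at $p$.

Suppose now that $D(p)<e^{-k/5}$. Then $\|p\|^2\le\eta/8$, so all $p_j\le\frac12$. For $w:=\omega/|\omega|$ we have $w_j\le4p_j/k$, and hence
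$$Q_w(\Omega_k)\ge1-\binom k2\sum_jw_j^2\ge1-8\|p\|^2\ge1-\eta .$$
By (10), the conditional law $\mu:=P_p(\,\cdot\mid\Omega_k)$ equals $Q_w/Q_w(\Omega_k)$. So (11) gives $\mu(G_j)\le(1+2\eta)j\varrho\le j\varrho+\gamma$.

If $w$ is diffuse, then (12) and (17) give
$$\mu(G\cup R_s)\le(1-s)(1+2\eta)N\varrho+s+4e^{-2k}\le a(s)+\gamma .$$
If $w$ is not diffuse, the first two draws share a block with probability at least $k^{-8}$, so $Q_w(T)\le1-k^{-8}$. Using (15), then (14), and then $a(s)\ge k^{23}\varrho$, we get
$$\begin{aligned}
Q_w(G\cup R_s)&\le(1+k^{-9})\bigl(sQ_w(T)+(1-s)Q_w(G)\bigr)+2k^{14}\varrho\\
&\le(1+k^{-9})^2a(s)\,Q_w(T)+6k^{14}\varrho\\
&\le(1-k^{-8}+9k^{-9})\,a(s)\ \le\ (1-\eta)\,a(s).
\end{aligned}$$
Hence $\mu(G\cup R_s)\le a(s)$. This proves the required lightness in all cases. ∎

*Proof of Theorem 1.4.* Differentiating (1) gives, with $\vartheta=\ell_k(t)$,
$$-\frac1{\ell_k'(t)}=(1-t)\frac{n-k}{1-\vartheta}+t\,\frac k\vartheta .$$
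By Lemma 2.2, $n\ell_k'(t)\to-1$ uniformly as $\kappa\to\infty$. So by (2), the mean of $L_n-g(k)$ over $\Omega_k$ is
$$\int_0^1d(A_k(t))\,|\ell_k'(t)|\,dt\le\frac{1+o(1)}{2n}.$$
For a fixed homogeneous success probability in $]0,1[$, the layers with $\kappa<\sqrt n$ have exponentially small total probability. This proves the first claim.

For the second claim, let $B$ be the union of the layers with $\kappa\ge60\log n$, and write $L_n=\ell_k\circ u$ on each of them. Then $n(L_n-g(S))=1-u+o(1)$ uniformly on $B$. Summing (8) over these layers gives
$$P_p(B\cap\{u\le t\})=tP_p(B)+o(1),$$
uniformly in $t\in[0,1]$ and in $p$ with $V(p)\ge100\log n$. Finally, $\min\{n\bar p,n-n\bar p\}\ge V(p)$, so Chebyshev's inequality gives $1-P_p(B)\le V(p)/(0.4\,V(p))^2\to0$. Integrating over $t$ completes the proof. ∎
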